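# HOW MANY QUESTIONS, EXACTLY? SHARP COMPLEXITY OF KNOWLEDGE ACQUISITION IN THE DEMPSTER-SHAFER APPROACH

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $Q(N)$ be the number of binary questions needed to determine $N$ outcomes that agree, in the $k$-sigma sense, with a fixed Dempster-Shafer knowledge on a finite set. Chokr and Kreinovich proved that $Q(N)=NS+o(N)$, where $S$ is the largest entropy of a distribution consistent with the knowledge. We count the consistent sequences of outcomes with relative error $O(N^{-1/2})$. This gives $Q(N)=NS+a\sqrt N-\frac d2\log_2N+O(1)$, with explicit $a$ and $d$. When the maximum entropy distribution is not uniform, our formula gives the exact integer $Q(N)$ for all $N$ outside a set of density zero.

We also prove a non-asymptotic estimate whose error does not depend on the number of possible worlds. Finally, we replace the $k$-sigma rule by a fixed probability of error, and we determine when the knowledge then needs asymptotically as short a list of candidate answers as its maximum entropy distribution.

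*Keywords:* complexity of knowledge acquisition, Dempster-Shafer formalism, maximum entropy, exact asymptotics.

## 1. THE PROBLEM IN BRIEF

**Incompleteness can be measured in questions.** An uncertain knowledge base leaves many states of the world open. The number of yes-no questions needed to single out the true state tells us what completing the base will cost. Chokr and Kreinovich (1994) studied this number, $Q(N)$, for $N$ similar events described by a Dempster-Shafer (DS) knowledge. Their Main Theorem says that $Q(N)/N$ tends to the maximum entropy $S$.

**The limit is not the whole cost.** Their theorem does not say how large $Q(N)-NS$ is, and it cannot compare two knowledge bases of equal entropy. Its proof also loses a factor $(N+1)^n$, where $n$ is the number of possible worlds, and $n$ may be exponential in the number of properties described.

**What has been done since.** The quantity $S$ became a standard measure of uncertainty (Harmanec and Klir, 1994). The maximizing distribution has a layered structure (Meyerowitz, Richman and Walker, 1994; for polymatroids, Fujishige, 1980), and it can be computed in polynomial time (Vu, Destercke and Pichon, 2026). Question counting was extended to intervals and p-boxes (Kreinovich, Xiang and Ferson, 2005; Kreinovich and Xiang, 2010). Lang et al. (2026) showed that rates above the maximum entropy suffice for coding under sublinear expectations. These works concern the leading term, and we know of no earlier determination of the subsequent terms of $Q(N)$.

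Finer expansions are known for a single distribution and a fixed error probability (Strassen, 1962; Kontoyiannis and Verdú, 2014; Hayashi, 2018). Our analytic method, a change of measure followed by a local Gaussian approximation, goes back to Bahadur and Ranga Rao (1960). See Barbe and Broniatowski (2004) for the multidimensional case and Barvinok and Hartigan (2010) for its use in counting. The additional difficulty here is geometric: exponentially many constraints can be active at once, some on the scale $1$ and others on the scale $\sqrt N$.

**What we are going to do.** We separate these two kinds of constraints by a combinatorial rule, using a weighted median and connected components. This yields an asymptotic formula for the number of consistent results of a fixed DS knowledge, with no assumption of general position.

**The paper is organized** as follows. Section 2 illustrates the new terms on a coin. Section 3 states the Main Theorem and a non-asymptotic estimate. Section 4 compares knowledge bases of equal entropy. Section 5 gives closed forms in two special cases. All proofs are collected in Section 6.

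## 2. SHANNON'S CASE: A CLOSER LOOK

Throughout, $\log$ means $\log_2$, and $\Phi$ is the standard normal distribution function.

**A biased coin.** Let heads have probability $m$, where $1/2<m<1$. The $k$-sigma rule admits the sequences whose number $x$ of heads satisfies $|x-Nm|\le k\sqrt{m(1-m)N}$. Over this range $\binom Nx$ decreases geometrically, so the sum has the order of its first term. Stirling's formula gives
$$Q(N)=NS+k\sqrt{m(1-m)N}\,\log\frac m{1-m}-\frac12\log N+O(1).$$

**A fair coin.** For $m=1/2$ the whole range contributes. As Chokr and Kreinovich observed, the count is asymptotic to $(2\Phi(k)-1)2^N$.

So one coin produces a geometric series and the other a Gaussian probability. A general DS knowledge produces both.

## 3. THE GENERAL DEMPSTER-SHAFER CASE

**Definitions** (after Chokr and Kreinovich, 1994). A *DS knowledge* on $W=\{1,\dots,n\}$ consists of nonempty *statements* $E_1,\dots,E_p\subseteq W$ with *masses* $m_i$ adding up to 1. We discard statements of mass zero and outcomes that lie in no remaining statement; this affects no count. We leave aside the trivial cases $p=1$ and $n=1$. Fix $k>0$ and put
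$$w_i=k\sqrt{m_i(1-m_i)},\qquad l_i=\max\bigl(0,\lceil Nm_i-w_i\sqrt N\rceil\bigr),\qquad u_i=\lfloor Nm_i+w_i\sqrt N\rfloor .$$

A *result* is a sequence in $W^N$. It is *consistent* if its positions can be labeled by $1,\dots,p$ so that every outcome labeled $i$ lies in $E_i$, and the label $i$ is used at least $l_i$ and at most $u_i$ times. Let $N_{cons}(N)$ be the number of consistent results. We call $N$ *admissible* if this number is positive, as it is for all large $N$. We then put $Q(N)=\lceil\log N_{cons}(N)\rceil$.

A distribution on $W$ is *consistent* if it is the vector of column sums of a nonnegative matrix $(z_{ij})$ with row sums $m_i$ and with $z_{ij}=0$ for $j\notin E_i$. Let $q$ be the consistent distribution of largest entropy, and let $S$ be that entropy.

**Notation.** For a vector $x$, write $x(A)=\sum_{j\in A}x_j$. For $A\subseteq W$, let $I(A)=\{i:E_i\subseteq A\}$, and let $\bar I(A)$ be its complement. With $w_*=\sum_iw_i$, define
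$$Bel(A)=m(I(A)),\qquad s(A)=w(I(A)),\qquad g(A)=\min\bigl(s(A),\,w_*-s(A)\bigr),$$
$$b_N(A)=\max\bigl(l(I(A)),\,N-u(\bar I(A))\bigr).$$
Then
$$b_N(A)=N\,Bel(A)-g(A)\sqrt N+\rho_N(A),\tag{1}$$
where $\rho_N(A)\ge0$ always, and $\rho_N(A)\le p$ for large $N$. We always have $q(A)\ge Bel(A)$. We call $A$ *tight* if equality holds.

**Layers.** Let $\theta_1>\dots>\theta_r$ be the distinct values of $q_j$. The *layers* are the sets $L_t=\{j:q_j=\theta_t\}$. Put $A_t=L_1\cup\dots\cup L_t$ and $A_0=\emptyset$. By Lemma 2 below, $\theta_r>0$, every $A_t$ is tight, and $s(A_t)$ is strictly increasing in $t$.

Let $\lambda_t=\log(\theta_t/\theta_{t+1})$. Every vector $x$ satisfies
$$\sum_jx_j\log\frac1{q_j}=x(W)\log\frac1{\theta_r}-\sum_{t<r}\lambda_t\,x(A_t).\tag{2}$$
Define
$$a=\sum_{t<r}\lambda_t\,g(A_t),\qquad T_N=N\log\frac1{\theta_r}-\sum_{t<r}\lambda_t\,b_N(A_t).$$
By (1) and (2),
$$T_N=NS+a\sqrt N-\sum_{t<r}\lambda_t\,\rho_N(A_t).\tag{3}$$

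**Blocks.** Let $t(i)$ be the last layer that $E_i$ meets, and put $E_i'=E_i\cap L_{t(i)}$. Join two outcomes if they lie in a common $E_i'$. This splits each layer into connected *components*.

Call $L_t$ *frequent* if $s(A_t)\le w_*/2$, *rare* if $s(A_{t-1})\ge w_*/2$, and *median* otherwise. At most one layer is median. Let $W^-$, $W^+$ and $W^0$ be the unions of the frequent, rare and median layers, respectively.

The *blocks* are the components of the frequent and rare layers, together with the whole median layer if there is one. Put
$$d=(\text{number of blocks})-1 .$$
A set $A$ is *rigid* if it is tight, is a union of blocks, and satisfies $A\subseteq W^-$ or $W\setminus A\subseteq W^+$. In particular, every $A_t$ is rigid.

For a block $B\subseteq W^\pm$, put $\beta_B=\pm\sum_{i:E_i'\subseteq B}w_i$. For the median block, choose $\beta_B$ so that $\sum_B\beta_B=0$. If there is no median block, this sum is already zero.

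**Three factors.** The first factor is
$$K=(2\pi)^{-d/2}\prod_Bq(B)^{-1/2}\exp\Bigl(-\frac{\beta_B^2}{2q(B)}\Bigr).$$

For the second, let $G$ be a vector of independent centered normal variables with variances $q_j$, conditioned on $G(B)=\beta_B$ for every block. Put
$$P=\Pr\{G(A)\ge-g(A)\text{ for all tight }A\}.$$

The third factor is a multiple geometric series:
$$Z_N=\sum_c\omega(c),\qquad \omega(c)=\prod_{t<r}2^{-\lambda_t(c(A_t)-b_N(A_t))}.$$
Here $c=(c_B)$ runs over the integer vectors indexed by blocks such that $c(W)=N$ and $c(A)\ge b_N(A)$ for all rigid $A$. We write $c(A)$ for $\sum_{B\subseteq A}c_B$.

Finally, let
$$F(N)=T_N-\frac d2\log N+\log(KPZ_N).$$

**MAIN THEOREM.** *Fix a DS knowledge and $k>0$.*

*(a) We have $P>0$. For large $N$, the factor $Z_N$ takes at most $2p+1$ values, all in $[1,\infty)$, and it is constant if there is a median layer. As $N\to\infty$,*
$$N_{cons}(N)=KPZ_N\,N^{-d/2}\,2^{T_N}\bigl(1+O(N^{-1/2})\bigr).$$
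*In particular,*
$$Q(N)=NS+a\sqrt N-\frac d2\log N+O(1).$$

*(b) Exclude the case in which, simultaneously, $q$ is uniform, $n$ is a power of 2, and $P\in\{\frac12,\frac14,\frac18,\dots\}$. Then*
$$Q(N)=\lceil F(N)\rceil$$
*for all $N$ outside a set of natural density zero.*

*Comments.* 1. Dividing by $N$ recovers the theorem of Chokr and Kreinovich. By (a), $|Q(N)-\lceil F(N)\rceil|\le1$ for every large $N$, even in the excluded case.

2. Once $q$ is known, finding $a$ and $d$ requires only sorting and a search for connected components. Each of them vanishes exactly when $q$ is uniform.

3. The implied constants depend on the knowledge and on $k$. The next estimate has no hidden constants.

**THEOREM 1.** *For every DS knowledge with $p$ statements and every admissible $N$,*
$$T_N-(p-1)\Bigl(\tfrac12\log(2N)+k^2\log e\Bigr)\le\log N_{cons}(N)\le T_N\le NS+a\sqrt N .$$

*Comment.* The distance from $T_N$ is thus bounded independently of the masses and of the number of possible worlds. Section 5 shows that the coefficient $(p-1)/2$ of $\log N$ cannot be reduced.

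## 4. KNOWLEDGE BASES OF EQUAL ENTROPY: WHEN DOES THE DIFFERENCE MATTER?

**Example.** Chokr and Kreinovich found that ignorance about a coin and knowledge that it is fair differ by a bounded number of questions. In general the difference is unbounded. The following three knowledges all have $q=(0.4,0.4,0.1,0.1)$. (To verify this, note that a positive consistent distribution whose sets $A_t$ are tight is the maximizer, by (2) and Gibbs' inequality.)

| Statements and masses | $a$ | $d$ |
|---|---|---|
| $\{1,2\}$ with mass $0.8$, and $W$ with mass $0.2$ | $0.8k$ | 1 |
| the singletons $\{j\}$ with masses $q_j$ | $1.2k$ | 2 |
| $\{1\},\{2\},\{1,2\}$ with $4/15$ each, and $\{3\},\{4\},\{3,4\}$ with $1/15$ each | $\frac25\sqrt{14}\,k\approx1.5k$ | 1 |

So replacing a knowledge by its distribution $q$ can change $Q(N)$ by an amount of order $\sqrt N$, in either direction. The reason is that the $k$-sigma rule gives each statement its own tolerance.

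**A fixed probability of error.** Suppose instead that we prescribe the overall reliability. Draw $i_1,\dots,i_N$ independently with probabilities $m_i$. Call a list $\mathcal L\subseteq W^N$ *reliable* if it contains the whole box $E_{i_1}\times\dots\times E_{i_N}$ with probability at least $1-\varepsilon$.

Let $M(N)$ be the least size of a reliable list. Then $\lceil\log M(N)\rceil$ is the least number of questions with which a deterministic strategy succeeds with probability at least $1-\varepsilon$, however the result is chosen from the box. Let $M_q(N)$ be the least size of a list whose probability under the product distribution $q^N$ is at least $1-\varepsilon$.

**THEOREM 2.** *Fix a DS knowledge and $0<\varepsilon<1$. Then $M(N)\ge M_q(N)$, and the following holds.*

*(a) If some set other than $\emptyset$ and $W$ is tight (in particular, if $q$ is not uniform), then $M(N)/M_q(N)$ tends to 1 exponentially fast.*

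*(b) Otherwise, $M(N)/M_q(N)$ tends to a limit in $(1,\,1/(1-\varepsilon)]$.*

*Comments.* 1. That $q$ is least favorable for randomized decisions is an instance of the theory of Huber and Strassen (1973). Theorem 2 determines when deterministic lists asymptotically match that bound.

2. Let $q$ be non-uniform, let $\varepsilon<1/2$, and let $V$ be the variance of $\log q_j$ under $q$. Strassen's theorem (1962; see Kontoyiannis and Verdú, 2014) states that
$$\log M_q(N)=NS+\sqrt{NV}\,\Phi^{-1}(1-\varepsilon)-\tfrac12\log N+O(1).$$
By (a), the same expansion holds for $\log M(N)$.

## 5. PROBABILISTIC AND NESTED KNOWLEDGE

**Known probabilities.** Let $E_j=\{j\}$, with masses $q_1>\dots>q_n$. Every set is tight and the blocks are singletons, so $d=p-1$ and $P=1$. This proves the optimality claimed after Theorem 1.

Suppose that there is a median layer $\{j_0\}$. For large $N$, the rigid constraints reduce to $c_j\ge l_j$ for $j<j_0$ and $c_j\le u_j$ for $j>j_0$. Hence
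$$Z_N=\prod_{j<j_0}\Bigl(1-\frac{q_{j_0}}{q_j}\Bigr)^{-1}\prod_{j>j_0}\Bigl(1-\frac{q_j}{q_{j_0}}\Bigr)^{-1}.$$

**Nested statements.** Let $\emptyset=E_0\subset E_1\subset\dots\subset E_p=W$, and suppose that the ratios $m_t/|E_t\setminus E_{t-1}|$ strictly decrease. These ratios are then the $\theta_t$, and the tight sets are exactly the $E_t$. So $d=p-1$, $P=1$, and
$$Z_N=\prod_{t<p}(1-\theta_{t+1}/\theta_t)^{-1}.$$

*Example.* Take the first row of the table, with $k=2$ and $N=100$. The entropy estimate is $NS\approx172.2$, while $F(100)\approx182.4$. The true count is $2^{100}\sum_{x\ge72}\binom{100}x\approx2^{182.7}$. Thus $Q(100)=183=\lceil F(100)\rceil$.

## 6. PROOFS

We begin by describing the consistent results and the tight sets.

**Lemma 1.** *Let $N$ be admissible. A result in which each outcome $j$ occurs $x_j$ times is consistent if and only if $x(A)\ge b_N(A)$ for all $A\subseteq W$.*

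*Proof.* If a valid labeling uses the label $i$ exactly $h_i$ times, then $x(A)\ge h(I(A))\ge b_N(A)$.

For the converse we use the matching argument of Mendelsohn and Dulmage (1958). Give each statement $i$ a set of $u_i$ slots, of which $l_i$ are compulsory. Join a position to all slots of the statements that contain its outcome.

Let $J$ be a set of statements with union $A$. Its slots have $x(A)\ge l(I(A))\ge l(J)$ neighbors. By Hall's theorem, some matching covers all compulsory slots.

Next, a set of positions whose outcomes form the set $C$ has size at most
$$x(C)=N-x(W\setminus C)\le u(\bar I(W\setminus C)),$$
and the right side is its number of neighbors. So a maximum matching covers all positions. Enlarge the first matching to a maximum one by augmenting paths. Covered slots stay covered, so we obtain a valid labeling. Q.E.D.

Fix a matrix $z$ witnessing the consistency of $q$. Put $z_i(A)=\sum_{j\in A}z_{ij}$ and $v_j=\sum_iw_iz_{ij}/m_i$. Part (i) of the next lemma is the known layered structure of $q$.

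**Lemma 2.**

*(i) All $q_j$ are positive, and $z_{ij}>0$ implies $j\in E_i'$.*

*(ii) A set $A$ is tight if and only if $z_i(A)=0$ for all $i\notin I(A)$.*

*(iii) If $C$ is a union of components of $L_t$, then $A_{t-1}\cup C$ is tight.*

*(iv) All $v_j$ are positive, and $s(A)=v(A)$ for tight $A$. If $B$ is a union of components, then $v(B)=\sum_{i:E_i'\subseteq B}w_i$.*

*Proof.* (i) Suppose that $z_{ij}>0$, $j'\in E_i$ and $q_{j'}<q_j$. Moving a little mass from $z_{ij}$ to $z_{ij'}$ would increase the entropy. So row $i$ is supported where $q$ is smallest on $E_i$, and this smallest value is positive. The statements cover $W$.

(ii) This follows from $q(A)-Bel(A)=\sum_{i\notin I(A)}z_i(A)$.

(iii) Suppose that $z_i(A_{t-1}\cup C)>0$. Then either $t(i)<t$, or $t(i)=t$ and $E_i'$ meets $C$, hence lies in $C$. In both cases $E_i\subseteq A_{t-1}\cup C$.

(iv) Positivity follows from (i). For tight $A$, the ratio $z_i(A)/m_i$ is the indicator of $i\in I(A)$. For a union of components $B$, the ratio $z_i(B)/m_i$ is the indicator of $E_i'\subseteq B$. Q.E.D.

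**Proof of Theorem 1.** Define $\omega(x)$ for a vector of counts $x$ by the same formula as $\omega(c)$. By (2), a result with counts $x$ has $q^N$-probability
$$2^{-T_N}/\omega(x).\tag{4}$$
For consistent results, Lemma 1 gives $\omega(x)\le1$. Hence there are at most $2^{T_N}$ of them. The last inequality of the theorem follows from (3).

For the lower bound, order the statements by nondecreasing $t(i)$. Start from $h=l$, and raise the coordinates toward $u_i$, from the last to the first, until their sum is $N$. For each initial segment $J$, either $h=l$ on $J$ or $h=u$ outside $J$. Since $l\le h\le u$, it follows that $h(I(A_t))=b_N(A_t)$ for all $t$.

Draw $N$ independent pairs $(i,j)$ with probabilities $z_{ij}$. Their second coordinates form a result with distribution $q^N$. Suppose that each label $i$ occurs exactly $h_i$ times. Then the result is consistent, and Lemma 2(i) gives $x(A_t)=b_N(A_t)$ for all $t$. By (4),
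$$N_{cons}(N)\,2^{-T_N}\ge\frac{N!}{\prod_ih_i!}\prod_im_i^{h_i}.$$

For $N'\ge1$ and $0\le j\le N'$, we have (Cover and Thomas, 2006, Lemma 17.5.1, with trivial end cases)
$$\binom{N'}j\ge\frac1{\sqrt{2N'}}\cdot\frac{N'^{N'}}{j^j(N'-j)^{N'-j}} .$$
Writing the multinomial coefficient as a product of $p-1$ binomial coefficients, we get
$$N_{cons}(N)\,2^{-T_N}\ge(2N)^{-(p-1)/2}\exp\Bigl(-\sum_ih_i\ln\frac{h_i}{Nm_i}\Bigr).$$
Finally, $\ln y\le y-1$ gives
$$\sum_ih_i\ln\frac{h_i}{Nm_i}\le\sum_i\frac{(h_i-Nm_i)^2}{Nm_i}\le k^2\sum_i(1-m_i)=k^2(p-1).$$
Q.E.D.

The next lemma separates the two kinds of constraints.

**Lemma 3.** *There is a vector $y$ such that $y(B)=\beta_B$ for every block, $y(A)=-g(A)$ for every rigid $A$, and $y(A)>-g(A)$ for every other tight $A$. Consequently $P>0$.*

*Proof.* Let $y^0=-v$ on $W^-$ and $y^0=v$ on $W^+$. If there is a median layer, let $y^0=\kappa v$ on it, where
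$$\kappa=\frac{v(W^-)-v(W^+)}{v(W^0)} .$$
In that case $v(W^-)$ and $v(W^+)$ are both less than $w_*/2=v(W)/2$, so $|\kappa|<1$. In either case, $y^0(W)=0$ and $y^0(B)=\beta_B$ for all blocks.

For tight $A$, Lemma 2(iv) gives
$$y^0(A)+g(A)=\min\bigl((v+y^0)(A),\ (v-y^0)(W\setminus A)\bigr).$$
This is nonnegative, and it vanishes exactly when $A\subseteq W^-$ or $W\setminus A\subseteq W^+$.

Now put
$$\xi_j=\sum_i\Bigl(\frac{\mathbf 1[j\in E_i']}{|E_i'|}-\frac{z_{ij}}{m_i}\Bigr).$$
The $i$-th summand is supported on $E_i'$ and has total zero. So $\xi$ sums to zero over each component. For tight $A$, Lemma 2(ii) gives
$$\xi(A)=\sum_{i\notin I(A)}\frac{|E_i'\cap A|}{|E_i'|}\ge0 .$$
If $A$ is not a union of components, some $E_i'$ meets both $A$ and its complement, and then $\xi(A)>0$.

Take $y=y^0+\xi$. For tight $A$ we have $y(A)+g(A)\ge0$. Equality holds exactly when $A$ is a union of components and $A\subseteq W^-$ or $W\setminus A\subseteq W^+$. Such a set does not split the median layer, so this condition says precisely that $A$ is rigid.

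The support of $G$ is the whole affine space of vectors with block sums $\beta_B$, which may be a single point. The rigid inequalities hold identically on this space. The other tight inequalities hold in a neighborhood of $y$. Hence $P>0$. Q.E.D.

For a vector $c$ in the sum $Z_N$, put $\Delta(c)=\sum_{t<r}(c(A_t)-b_N(A_t))$. Every term of $\Delta(c)$ is nonnegative.

**Lemma 4.** *For large $N$, every such $c$ satisfies*
$$|c_B-Nq(B)-\beta_B\sqrt N|\le\Delta(c)+p\quad\text{for all blocks }B.\tag{5}$$
*Moreover, $1\le Z_N<\infty$, and $Z_N$ depends only on an integer $\delta_N\in[-p,p]$, which is zero if there is a median layer.*

*Proof.* For unions of blocks, put $\eta(A)=c(A)-Nq(A)-y(A)\sqrt N$. This function is additive. For rigid $A$, formula (1) and Lemma 3 give
$$\eta(A)=c(A)-b_N(A)+\rho_N(A)\ge0 .$$
In particular, $\eta(A_t)\le\Delta(c)+p$ for $0\le t\le r$.

If $B$ is a block in $L_t$, then $A_{t-1}\cup B$ and $A_t\setminus B$ are rigid, by Lemma 2(iii) and the definitions. Therefore $-\eta(A_{t-1})\le\eta(B)\le\eta(A_t)$, which proves (5).

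If $r=1$, the sum $Z_N$ has one term, equal to 1. Otherwise put $\lambda=\min_t\lambda_t>0$. By (5),
$$\sum_{c:\,\Delta(c)=D}\omega(c)\le(2D+2p+1)^d\,2^{-\lambda D}.\tag{6}$$
So $Z_N$ is finite. The results constructed in the proof of Theorem 1 supply a vector with $\Delta(c)=0$, so $Z_N\ge1$.

Put $c^0_B=\sum_{i:E_i'\subseteq B}l_i$ for $B\subseteq W^-$, and $c^0_B=\sum_{i:E_i'\subseteq B}u_i$ for $B\subseteq W^+$. If there is a median block, choose its coordinate so that $c^0(W)=N$. Let $\delta_N=N-c^0(W)$. Without a median block, the terms of order $\sqrt N$ cancel, and $\delta_N$ is a signed sum of $p$ rounding errors.

For rigid $A$, Lemma 2 gives $I(A)=\{i:E_i'\subseteq A\}$. Also, since $v$ is positive, $A$ falls under one of three cases. For large $N$:

- If $s(A)<w_*/2$, then $A\subseteq W^-$ and $b_N(A)=c^0(A)$.
- If $s(A)>w_*/2$, then $W\setminus A\subseteq W^+$ and $b_N(A)=c^0(A)+\delta_N$.
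- If $s(A)=w_*/2$, then there is no median layer, $A=W^-$, and $b_N(A)=c^0(A)+\max(0,\delta_N)$.

After the substitution $c=c^0+c'$, both the range of summation and the weights in $Z_N$ depend only on $\delta_N$. Q.E.D.

**Proof of the Main Theorem, part (a).** The assertions about $P$ and $Z_N$ are Lemmas 3 and 4.

Let $X$ be the vector of counts in $N$ independent draws from $q$. By Lemma 1 and (4),
$$N_{cons}(N)\,2^{-T_N}=\sum_c\omega(c)\,\Pr\{X(B)=c_B\text{ for all }B\}\,R(c).\tag{7}$$
Here $c$ has the same range as in $Z_N$. The factor $R(c)$ is the conditional probability, given these block totals, that $X(A)\ge b_N(A)$ for all non-rigid $A$. Impossible totals contribute zero.

By (6), the terms with $\Delta(c)>N^{1/8}$ contribute less than any fixed power of $1/N$, both to (7) and to $Z_N$. For the other terms, put $\chi=(1+\Delta(c))/\sqrt N$. All estimates below are uniform over these terms.

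*The block totals.* By (5), $c_B=Nq(B)+\zeta_B\sqrt N$, where $\zeta_B=\beta_B+O(\chi)$ is bounded. Stirling's formula gives
$$\Pr\{X(B)=c_B\text{ for all }B\}=\frac{\exp\bigl(-\sum_B\zeta_B^2/(2q(B))\bigr)}{(2\pi N)^{d/2}\prod_Bq(B)^{1/2}}\bigl(1+O(N^{-1/2})\bigr)=KN^{-d/2}\bigl(1+O(\chi)\bigr).\tag{8}$$

*Inside the blocks.* Given the totals, the vectors $(X_j)_{j\in B}$ are independent and multinomial, with $c_B$ trials and probabilities $q_j/q(B)$. For $j\in B$, put
$$Y_j=\frac{X_j-c_Bq_j/q(B)}{\sqrt N}+\beta_B\frac{q_j}{q(B)} .$$
Then $(X_j-Nq_j)/\sqrt N=Y_j+O(\chi)$, with a non-random remainder. The vectors $Y$ and $G$ have the same mean, and both have independent blocks. Within $B$, the covariance matrix of $Y$ is that of $G$ multiplied by $c_B/(Nq(B))=1+O(N^{-1/2})$.

We use the Berry-Esseen theorem for convex sets (Bentkus, 2003). For a sum of $N'$ independent copies of a fixed bounded random vector, the probability of a convex set differs by $O(N'^{-1/2})$ from its probability under the Gaussian law with the same mean and covariance, uniformly over convex sets.

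Sections of convex sets are convex, so we can apply this theorem to one block at a time. Rescaling a fixed Gaussian covariance by $1+O(N^{-1/2})$ changes the law by $O(N^{-1/2})$ in total variation. Using (1), we obtain
$$R(c)=\Pr\bigl\{G(A)\ge-g(A)-\sqrt N\,(q(A)-Bel(A))+O(\chi)\text{ for all non-rigid }A\bigr\}+O(N^{-1/2}).$$

There are three kinds of non-rigid sets.

1. If $A$ is not tight, its inequality fails with probability $O(1/N)$.
2. If $A$ is tight and is a union of blocks, then $G(A)=y(A)>-g(A)$ by Lemma 3. For large $N$, its inequality holds with or without the term $O(\chi)$.
3. If $A$ is tight and splits a block, then $G(A)$ has positive variance. Deleting the term $O(\chi)$ changes the probability by $O(\chi)$.

The rigid inequalities hold identically for $G$. Hence $R(c)=P+O(\chi)$.

*Summation.* By (6), $\sum_c\omega(c)(1+\Delta(c))=O(1)$. Substituting (8) and the estimate of $R(c)$ into (7) gives
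$$N_{cons}(N)\,2^{-T_N}=KN^{-d/2}\bigl(PZ_N+O(N^{-1/2})\bigr).$$
Since $P>0$ and $Z_N\ge1$, this is the desired formula. The expansion of $Q(N)$ follows from (3). Q.E.D.

**Proof of the Main Theorem, part (b).** Call $N$ *bad* if $Q(N)\ne\lceil F(N)\rceil$. By (a), if $N$ is bad, then $F(N)$ lies within $O(N^{-1/2})$ of an integer.

*The uniform case.* Here $F(N)=N\log n+\log P$. If $n$ is not a power of 2, then $\log n$ is irrational, so $F(N)$ is equidistributed modulo 1 and the bad $N$ have density zero. If $n$ is a power of 2 and $\log P$ is not an integer, only finitely many $N$ are bad. The same holds if $n$ is a power of 2 and $P=1$, because $N_{cons}(N)\le n^N$.

From now on $q$ is not uniform, so $d\ge1$.

*A limiting distribution.* We first show that $f_N=F(N)+\frac d2\log N$ has a limiting distribution modulo 1.

For $\gamma\ne0$, every sequence $\alpha N+\gamma\sqrt N$ is equidistributed modulo 1. For rational $\alpha$, this is Fejér's theorem applied to each residue class. For irrational $\alpha$, it holds because the successive differences tend to an irrational number. Both criteria are in Kuipers and Niederreiter (1974, Chapter 1). It follows that the averages of $e^{2\pi\mathrm i(\alpha N+\gamma\sqrt N)}$ converge for all real $\alpha$ and $\gamma$.

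Consider the point of the $(2p+1)$-dimensional torus with coordinates $NS+a\sqrt N$ and $Nm_i\pm w_i\sqrt N$. All Fourier coefficients of its empirical distributions converge, so it has a limiting distribution. Each of the last $2p$ coordinates has a uniform marginal.

The $2p$ rounding errors in $l_i$ and $u_i$ are functions of this point. They are continuous except where one of those coordinates is zero, which is a null set for the limiting distribution. For large $N$, each $\rho_N(A_t)$ is a fixed sum of rounding errors or the maximum of two such sums. Also, $\delta_N$ is a fixed linear combination of them. The value $\log Z_N$ is a function of $\delta_N$ on a finite set, and we extend this function continuously to the real line.

By (3), $f_N$ modulo 1 is therefore an almost everywhere continuous function of our point. So it has a limiting distribution $\nu$.

*The logarithmic drift.* The measure $\nu$ may have atoms, so we use the term $\frac d2\log N$. Let $\bar\delta$ be the upper limit, as $\Lambda\to\infty$, of the number of bad $N\in(\Lambda,2\Lambda]$ divided by $\Lambda$. Choose a sequence of $\Lambda$ that attains it and along which $\frac d2\log\Lambda$ converges modulo 1, say to $\gamma_0$.

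Fix a positive integer $J$. Cut $(\Lambda,2\Lambda]$ into the windows $(2^{j/J}\Lambda,\,2^{(j+1)/J}\Lambda]$, $0\le j<J$. Each has length at most $2\Lambda/J$. For large $\Lambda$, a bad $N$ in window $j$ has $f_N$ in the closed arc $\Gamma_j$ with center $\gamma_0+dj/(2J)$ and radius $d/J$.

In each window, the empirical distribution of $f_N$ tends to $\nu$. Each point of the circle lies in at most $5(3d+1)$ of the arcs. Indeed, the corresponding real intervals cover a segment of length at most $3d$, with multiplicity at most 5. Therefore
$$\bar\delta\le\frac2J\sum_j\nu(\Gamma_j)\le\frac{10(3d+1)}J .$$
Since $J$ is arbitrary, $\bar\delta=0$. Summing over dyadic intervals shows that the bad $N$ have density zero. Q.E.D.

**Proof of Theorem 2.** Drawing $N$ independent pairs from $z$ produces a result that lies in the random box and has distribution $q^N$. Hence $M(N)\ge M_q(N)$.

*(a)* Choose a chain of tight sets $\emptyset=C_0\subset C_1\subset\dots\subset C_{r'}=W$, with $r'\ge2$, such that $q$ is constant on each $D_t=C_t\setminus C_{t-1}$ and its value is nonincreasing in $t$. If $r\ge2$, take the sets $A_t$. If $r=1$, take any nontrivial tight set as $C_1$. Let $\tau(i)=\min\{t:E_i\subseteq C_t\}$. By tightness, a random label has $\tau(i)=t$ with probability $q(D_t)$.

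Order the cells $D_{t_1}\times\dots\times D_{t_N}$ by decreasing probability of their individual points. Break ties by increasing $t_1+\dots+t_N$, and then arbitrarily. Lowering an index moves a cell earlier. So the union $\mathcal L$ of an initial segment contains the box whenever it contains the cell with indices $\tau(i_1),\dots,\tau(i_N)$. That event has probability $q^N(\mathcal L)$.

Take the shortest initial segment with $q^N(\mathcal L)\ge1-\varepsilon$. It is reliable. Let $\varphi$ be the probability of a point in its last cell, and let $\mu=\max_tq(D_t)<1$. The last cell has at most $\mu^N/\varphi$ points. The earlier cells consist of most probable points and have total probability less than $1-\varepsilon$, so they contain fewer than $M_q(N)$ points. Thus
$$M(N)\le M_q(N)+\mu^N/\varphi .$$

The logarithm of the probability of a random result has mean $-NS$ and variance $O(N)$. Points of probability at most $\varphi$ carry mass greater than $\varepsilon$, so Chebyshev's inequality gives $\varphi\ge2^{-NS-O(\sqrt N)}$.

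By the same inequality, a list of probability at least $1-\varepsilon$ has mass at least $(1-\varepsilon)/2$ on points of probability at most $2^{-NS+O(\sqrt N)}$. So $M_q(N)\ge2^{NS-O(\sqrt N)}$. Hence
$$M(N)/M_q(N)\le1+\mu^N2^{O(\sqrt N)} .$$

*(b)* Now $r=1$, so $q$ is uniform and $M_q(N)=\lceil(1-\varepsilon)n^N\rceil$. Choose $z$ with maximal support. Draw an arc $j\to j'$ whenever $z_{ij}>0$ and $j'\in E_i$ for some $i$. By Lemma 2(ii), the set reachable from any outcome is tight, so it equals $W$.

Suppose that $z_{ij'}=0$ for some $j'\in E_i$, and pick $j$ with $z_{ij}>0$. Complete the arc $j\to j'$ to a cycle. Along each arc of the cycle, move the same small mass within the row that defines the arc. This preserves all row and column sums and enlarges the support, a contradiction. So $z_{ij}>0$ whenever $j\in E_i$.

The matrix $\Pi_{jj'}=n\sum_iz_{ij}z_{ij'}/m_i$ is therefore symmetric, stochastic, positive semidefinite and irreducible. Its eigenvalues on the orthogonal complement of the constants lie in $[0,\sigma]$ for some $\sigma<1$. The same holds for $\Pi^{\otimes N}$; this is the tensorization idea of Witsenhausen (1975).

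Given the labels, draw two conditionally independent results, using the probabilities $z_{ij}/m_i$ in each position. Both lie in the box. For a reliable list of size $\alpha n^N$, the inner product with respect to $q^N$ thus satisfies
$$1-\varepsilon\le\langle\mathbf 1_{\mathcal L},\Pi^{\otimes N}\mathbf 1_{\mathcal L}\rangle\le\alpha^2+\sigma\alpha(1-\alpha)=\alpha-(1-\sigma)\alpha(1-\alpha).$$

If $\mathcal L$ is reliable, so is $\mathcal L\times W$. Hence $M(N)/n^N$ is nonincreasing and has a limit in $[1-\varepsilon,1]$. The last inequality rules out the value $1-\varepsilon$. Q.E.D.
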